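# On the Existence and Size of Q-uniform State Maps for Finite POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tabular Q-learning can learn the optimal action values of a non-Markovian environment if it explores enough and is given a finite map from histories to states that determines those values exactly. The map may be any function of the history. We determine how far this freedom reaches in discounted POMDPs with $n$ hidden states and $m$ action-percept pairs. If any such map exists, then one explicit finite automaton is such a map. This automaton has at most $m^{2^{5n^3}}$ states, and it depends on neither the reward values nor the discount factor. Doubly exponential size is unavoidable: some POMDPs with $O(k)$ hidden states and actions have such a map, but none with fewer than $2^{2^k-1}$ states. For POMDPs with rational data, we prove that deciding whether a map exists is 2-EXPTIME-complete.

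## 1 Introduction

Q-learning keeps one row of action values for each state. In a partially observable environment the states must first be extracted from the interaction history. Majeed and Hutter [2018] showed that these states need not be Markovian. Under standard ergodicity and learning-rate conditions, it is enough that histories with the same state have the same optimal action values. They call the result a Q-value uniform decision process (QDP).

Their theorem takes the map from histories to states as given and does not restrict how it is computed. They show by example that the QDP class meets the class of partially observable Markov decision processes (POMDPs), and that a QDP can be more compact than a Markov model. They leave aside how to obtain the map. One might therefore hope to extend the theorem to more and more POMDPs by designing better maps, perhaps with counters or other unbounded memory.

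In this work we find the limit of that approach for finite discounted POMDPs, where uniformity is required exactly and on all histories of positive probability.

- **Unbounded memory never helps.** The dynamics determine a single finite automaton. Either it is a QDP map, or there is none.
- **The table can be doubly exponential.** The automaton is at most doubly exponential in a polynomial of the number of hidden states. In some POMDPs that have a QDP map, every such map has doubly exponential size.
- **Existence is 2-EXPTIME-complete.** For rational data one can decide whether a QDP map exists, and doubly exponential time is both sufficient and necessary.

Decidability is unusual for an exact question about infinite-horizon POMDP values [Madani *et al.*, 2003]. It holds here because uniformity for *every* action turns the Bellman equation into linear constraints on the belief. If only the optimal value and one optimal action must be uniform, the question is undecidable.

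Section 2 fixes the notation and Section 3 defines the maps. Section 4 states the results and Section 5 relates them to earlier work. Section 6 proves the upper bounds and Section 7 constructs the hard environments. Section 8 concludes.

## 2 Setup

In each cycle the agent takes an action $a$ from a finite set $\mathcal A$. It receives a percept $e$ from a finite set $\mathcal E$, consisting of an observation and a real reward $r(e)$. Let $\Sigma:=\mathcal A\times\mathcal E$ and $m:=|\Sigma|\ge2$. A history is a word in $\Sigma^*$, and $\epsilon$ is the empty word. The discount factor is $\gamma\in(0,1)$.

**Definition 1 (Finite POMDP)** *A POMDP with $n$ hidden states consists of an initial distribution $b$, written as a row vector, and nonnegative $n\times n$ matrices $M_{ae}$ such that $\sum_eM_{ae}$ is row-stochastic for every $a$. Entry $(i,j)$ of $M_{ae}$ is the probability that action $a$ in hidden state $i$ produces percept $e$ and hidden state $j$.*

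For a word $w$, let $M_w$ be the product of the matrices of its letters, and put $x_h:=bM_h$. A history $h$ is *feasible* if $x_h\ne0$. Its *support* is the set of nonzero coordinates of $x_h$. The *pattern* of a matrix is the set of positions of its nonzero entries. By nonnegativity, the patterns of the factors determine the pattern of a product. Likewise, the support of $h$ and the pattern of $M_w$ determine the support of $hw$.

Write $\langle x\rangle$ for the sum of the coordinates of $x$. For nonzero $x\ge0$, let $Q^*(x)\in\mathbb R^{\mathcal A}$ be the vector of optimal action values at the belief $x/\langle x\rangle$. It satisfies

$$\langle x\rangle\,Q^*(x)_a=\sum_e\langle xM_{ae}\rangle\big(r(e)+\gamma\max Q^*(xM_{ae})\big),\tag{1}$$

where $\max$ denotes the largest coordinate and terms with $xM_{ae}=0$ are omitted. We put $Q^*(h):=Q^*(x_h)$ and $V^*:=\max Q^*$.

We use two standard facts. First, $Q^*$ is the only bounded solution of (1) on the feasible histories, and its greedy policies are optimal. Second, $Q^*$ is continuous in the belief. Indeed, each coordinate is a supremum of linear functions with coefficients bounded by $V_{\max}:=\max_e|r(e)|/(1-\gamma)$.

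## 3 Q-Value Uniform Maps

**Definition 2 (QDP map)** *A QDP map is a function $\phi$ from the feasible histories to a finite set of states such that $\phi(h)=\phi(h')$ implies $Q^*(h)=Q^*(h')$.*

This is the state-uniformity condition of Majeed and Hutter [2018, Definition 3]. It says exactly that a table indexed by $\phi$ can represent $Q^*$. Put

$$\Lambda:=\{Q^*(h):h\text{ feasible}\}.$$

A QDP map exists if and only if $\Lambda$ is finite, and the smallest one then has $|\Lambda|$ states. However, this smallest map may have to consult the entire history at every step.

**Definition 3 (Recursive map)** *A finite map $\phi$ is recursive if $\phi(h\sigma)$ is a function of $\phi(h)$ and $\sigma\in\Sigma$. A controller is a recursive map together with an action for each state.*

We call a map *Markov* if the law of the next state and reward, given the history and action, depends only on the current state and action. If only finitely many beliefs are reachable, the belief is a recursive Markov QDP map. The difficulty lies in POMDPs with infinitely many reachable beliefs.

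## 4 Main Results

The first theorem allows arbitrary real probabilities and assumes neither mixing nor observability.

**Theorem 4 (Universal automaton)** *For every finite POMDP there is a recursive map $\psi$ with at most $m^{2^{5n^3}}$ states, depending only on $b$ and the matrices $M_\sigma$, with the following property. For every reward function $r$ and every $\gamma\in(0,1)$, if some QDP map exists, then $\psi$ is a QDP map.*

In particular, a finite POMDP with a QDP map has an exactly optimal controller. For nondegenerate dynamics, much more is true. Call a nonnegative matrix *aperiodic* if every strongly connected component of its graph that contains a cycle has period one.

**Proposition 5 (Invertible dynamics)** *If every nonzero $M_\sigma$ is invertible and aperiodic, then either $Q^*$ is the same at all feasible histories or there is no QDP map.*

This hypothesis holds for Lebesgue-almost every choice of the matrices. Without it, the smallest QDP map can be very large.

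**Theorem 6 (Size lower bound)** *For every $k\ge1$ there is a POMDP with rational data, $O(k)$ hidden states, $O(k)$ actions and $O(1)$ percepts such that, for every $\gamma\in(0,1)$:*

*(a) a QDP map exists, but no finite Markov map exists;*

*(b) every QDP map has at least $2^{2^k-1}$ states;*

*(c) every controller that attains $V^*(\epsilon)$ has at least $2^{2^k-1}$ states.*

**Theorem 7 (Complexity)** *Given a finite POMDP with explicitly listed rational data and a rational $\gamma\in(0,1)$, deciding whether a QDP map exists is 2-EXPTIME-complete. Hardness holds for each fixed $\gamma$. When a map exists, $\psi$ and its exact table of optimal action values can be computed in doubly exponential time.*

Decidability does not extend to the weaker value-and-policy uniformity studied by Hutter [2016] and Majeed [2021].

**Proposition 8 (Weaker uniformity)** *For each fixed rational $\gamma\in(0,1)$, it is undecidable whether a rational POMDP has a finite map that determines $V^*(h)$ and some optimal action at every feasible $h$.*

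## 5 Related Work

Li *et al.* [2006] proved convergence of Q-learning under Q-uniform abstractions of finite MDPs, and Majeed and Hutter [2018] extended this to history-based processes. Later work treats approximate uniformity [Dong *et al.*, 2021], general ergodic non-Markov processes [Kara and Yüksel, 2023], and a weaker condition under which a modified Q-learning finds the best reactive policy [Eberhard *et al.*, 2026]. These results analyze a given map. To our knowledge, neither the existence problem for exact QDP maps nor their worst-case size has been settled before.

Approximately uniform maps always exist, with size independent of the environment [Hutter, 2016; Majeed and Hutter, 2021]. Those bounds diverge as the error tends to zero, and the maps need not be recursive. Ronca *et al.* [2022] learn automata under the assumption that a finite Markov abstraction exists. Theorem 6(a) shows that this assumption can fail when a QDP map exists.

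Our tools come largely from automata theory. Theorem 4 is similar in spirit to the theorem of Rabin [1963] that isolated cut-points define regular languages. Mandel and Simon [1977] and Jacob [1977] showed that finiteness of a finitely generated semigroup of rational matrices is decidable. Their results do not apply directly: our semigroup may be infinite, and $Q^*$ is a normalized supremum of infinitely many linear functions.

Bell and Smertnig [2023] use finite unions of subspaces to determinize weighted automata. The closure argument in Lemma 11 is standard for invertible matrices [Derksen *et al.*, 2005]. Lemma 13 adapts the rank and exterior-algebra arguments of Reutenauer [1980], Hrushovski *et al.* [2018] and Bumpus *et al.* [2020]. The new steps are to show that the Bellman equation makes these tools applicable (Lemma 9), and to use nonnegativity to delete parts of a history without changing its values (Lemmas 11 and 12).

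The lower bounds reuse three known devices: storing a string in a probability [Rabin, 1963], testing equality through a quadratic expression [Gimbert and Oualhadj, 2010], and checking a hidden random constraint [Papadimitriou and Tsitsiklis, 1987]. We combine them so that $Q^*$ has finite range even after the agent breaks the rules. Proposition 8 is a routine reduction in the style of Madani *et al.* [2003].

## 6 Upper Bound Proofs

We show that every long history has a factor, identifiable from the matrices alone, whose deletion preserves all future values whenever $\Lambda$ is finite.

Below, *closed* refers to the Zariski topology on $\mathbb R^n$, whose closed sets are the common zero sets of polynomials. Finite unions of subspaces are closed, and linear maps are continuous. By Hilbert's basis theorem, every decreasing sequence of closed sets is eventually constant.

**Uniformity is algebraic.** For $q\in\Lambda$, let $X_q:=\{x_h:h\text{ feasible},\ Q^*(h)=q\}$.

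**Lemma 9** *Suppose $\Lambda$ is finite. Every nonzero $x\ge0$ in the closure of $X_q$ has $Q^*(x)=q$.*

**Proof.** Fix $k\ge0$. Let $\tau$ label the words of length at most $k$ with elements of $\Lambda$, subject to $\tau(\epsilon)=q$. Let $W_\tau$ be the set of $x\in\mathbb R^n$ such that

$$\langle xM_w\rangle\,\tau(w)_a=\sum_e\langle xM_{wae}\rangle\big(r(e)+\gamma\max\tau(wae)\big)\tag{2}$$

for all $|w|<k$ and all $a$. These equations are linear in $x$, and there are finitely many $\tau$. Hence $\bigcup_\tau W_\tau$ is closed.

This union contains each $x_h\in X_q$. To see this, put $\tau(w):=Q^*(hw)$ when $hw$ is feasible, and label the other words arbitrarily. The union therefore contains the closure of $X_q$.

Now let $x\ge0$ be a nonzero element of some $W_\tau$. Subtract (1) at $xM_w$ from (2) and use backward induction on $|w|$. Whenever $xM_w\ne0$, this gives

$$\|\tau(w)-Q^*(xM_w)\|_\infty\le2V_{\max}\gamma^{k-|w|}.$$

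Take $w=\epsilon$ and let $k\to\infty$. ∎

**Repetition makes beliefs converge.** Aperiodicity depends only on the pattern. Also, $M^{n!}$ is aperiodic for every nonnegative $n\times n$ matrix $M$, because each period is at most $n$. The next lemma is a standard consequence of Perron–Frobenius theory.

**Lemma 10** *Let $x\ge0$, let $M$ and $Y$ be nonnegative matrices, and let $M$ be aperiodic. Either $xM^jY=0$ for all large $j$, or it is nonzero for all large $j$ and $xM^jY/\langle xM^jY\rangle$ converges.*

**Proof.** Consider the nonnegative sequences that are eventually zero or asymptotic to $cj^d\lambda^j$, with $c,\lambda>0$ and integer $d\ge0$. This class is preserved by shifts and nonnegative linear combinations. It is also preserved by convolution: use dominated convergence when the rates differ and a Riemann sum when they agree.

For each strongly connected component of $M$, the entries of the powers of its diagonal block belong to this class. Indeed, the block is either primitive, so that Perron's theorem applies, or a single zero.

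Group the paths contributing to an entry of $M^j$ by their list of edges between different components. There are finitely many lists, and each contributes a shifted and scaled convolution of the preceding sequences. Thus every coordinate of $xM^jY$ belongs to the class, which proves the claim. ∎

**Invertible loops do not change values.**

**Lemma 11** *Suppose $\Lambda$ is finite and $M_u$ is aperiodic. Suppose also that $x_h$ lies in a subspace $U$ with $UM_u=U$. Then, for every word $y$, all feasible histories among $hu^jy$, $j\ge0$, have the same $Q^*$.*

**Proof.** Let $Z_J\subseteq U$ be the closure of $\{x_hM_u^j:j\ge J\}$. Since $M_u$ is invertible on $U$, we have $Z_{J+1}=Z_JM_u$. These sets decrease, so $Z_{J+1}=Z_J$ for some $J$. Applying the inverse $J$ times gives $Z_1=Z_0$, and hence all $Z_J$ are equal. Multiplying by $M_y$ shows that, for all $j,J\ge0$,

$$x_{hu^jy}\ \text{ lies in the closure of }\ \{x_{hu^iy}:i\ge J\}.\tag{3}$$

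Suppose some $hu^jy$ is feasible. By (3), the vectors $x_{hu^iy}$ are not eventually zero. By Lemma 10, the histories $hu^iy$ are eventually feasible and their beliefs converge. Since $Q^*$ is continuous and $\Lambda$ is finite, there are $q$ and $J$ with $x_{hu^iy}\in X_q$ for all $i\ge J$. Now (3) and Lemma 9 give $Q^*(hu^jy)=q$ for every feasible member of the sequence. ∎

**Proof of Proposition 5.** Suppose $\Lambda$ is finite and $h\sigma$ is feasible. Lemma 11 with $U=\mathbb R^n$, $u=\sigma$ and $y=\epsilon$ gives $Q^*(h\sigma)=Q^*(h)$. Use induction on the length. ∎

**Cuts do not change values.** For feasible histories, write $h\approx h'$ if they have the same support and $Q^*(hy)=Q^*(h'y)$ whenever $hy$ is feasible. Histories with the same support have the same feasible continuations. Thus $\approx$ is an equivalence relation, and it is preserved by appending a feasible continuation.

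A *cut* of a feasible history is a factorization $h=gtuy$ with $u=u_1zu_2$ and $z\ne\epsilon$ such that, writing $u':=u_1u_2$:

- (C1) $g$ and $gtu$ have the same support;
- (C2) $M_u$ and $M_{u'}$ have the same pattern and the same row space;
- (C3) $M_t$, $M_u$, $M_{tut}$ and $M_{tu't}$ have the same rank.

The *result* of the cut is the shorter history $gtu'y$. By (C2), it has the same support as $h$.

**Lemma 12** *If $\Lambda$ is finite, then $h\approx gtu'y$ for every cut of $h$.*

**Proof.** Let $T$ and $U$ be the row spaces of $M_t$ and $M_u$. Comparing dimensions in (C2) and (C3) gives

$$TM_u=TM_{u'}=U,\qquad UM_t=T.\tag{4}$$

Put $\nu:=n!$ and $\ell:=u't(ut)^{\nu-1}$. Then

$$gtu\overset{(a)}\approx gt\ell u=gtu'(tu)^\nu\overset{(b)}\approx gtu'.$$

For (a), $M_\ell$ has the pattern of $M_{ut}^\nu$ and is therefore aperiodic. We have $x_{gt}\in T$, and $TM_\ell=T$ by (4). By (C1) and (C2), $gt$ and $gt\ell$ have the same support. Lemma 11 gives $gt\approx gt\ell$, and we append $u$.

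For (b), $M_{tu}^\nu$ is aperiodic and maps $U$ onto $U$, and $x_{gtu'}\in U$. The history $gtu'$ has the support of $g$, which is preserved by appending $tu$. So Lemma 11 applies again.

Appending $y$ completes the proof. ∎

**Long histories have cuts.**

**Lemma 13** *Every feasible history of length $L:=2^{5n^3}$ has a cut.*

**Proof.** Put $D:=2^n$, $F:=D2^{n^2}+2$ and $B:=2^{5n^2}$. Then $D^2F<B$ and $L=B^n$. By the rank of a word we mean the rank of its matrix.

Split the history into $B$ parts of equal length. If some part has larger rank than the whole, repeat the procedure inside that part. The rank is initially at least one, so it can increase at most $n-1$ times. We thus find a factor $w_1\cdots w_B$ whose nonempty blocks $w_i$ all have the same rank $\rho\ge1$ as the factor itself.

Write $M_{w_i}=C_iR_i$, where $C_i$ is $n\times\rho$ and $R_i$ is $\rho\times n$, both of rank $\rho$. Define

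$$\Delta_{ij}:=\det(R_iC_{j+1}),\qquad 1\le i,j<B.$$

A concatenation of blocks has rank $\rho$ exactly when the determinants at all its junctions are nonzero. In particular, $\Delta_{ii}\ne0$. By the Cauchy–Binet formula, $\Delta$ has rank at most $\binom n\rho<D$. Every $D\times D$ principal submatrix is therefore singular, and so it is neither upper nor lower triangular. Consequently:

$(*)$ Any $D$ indices include a pair $i<j$ with $\Delta_{ij}\ne0$, and also a pair $i<j$ with $\Delta_{ji}\ne0$.

Associate with each index $p$ the support of the history up to the end of $w_p$. Among $F,2F,\dots,D^2F$, at least $D$ indices have the same support. By $(*)$, two of them, $p<p'$, satisfy $\Delta_{p'p}\ne0$. Let $g$ be the history up to the end of $w_p$, and put

$$t:=w_{p+1},\qquad u:=w_{p+2}\cdots w_{p'}.$$

Then (C1) holds.

There are at least $F-2=D2^{n^2}$ indices $i$ with $p+2\le i<p'$. For at least $D$ of them, the matrix of $w_{p+2}\cdots w_i$ has the same pattern. By $(*)$, two of these, $i<j$, satisfy $\Delta_{ij}\ne0$. Obtain $u'$ by deleting $z:=w_{i+1}\cdots w_j$ from $u$. This does not change the pattern.

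The only new junctions in $tut$ and $tu't$ have determinants $\Delta_{p'p}$ and $\Delta_{ij}$, so (C3) holds. Finally, $u$ and $u'$ both have rank $\rho$ and end in $w_{p'}$. Their matrices thus have the row space of $R_{p'}$, which completes (C2). ∎

**Proof of Theorem 4.** Let $\mathcal S$ be the set of feasible histories of length less than $L$, so that $|\mathcal S|\le m^L$. For $s\in\mathcal S$ with $s\sigma$ feasible, put $\delta(s,\sigma):=s\sigma$ if $|s\sigma|<L$. Otherwise, let $\delta(s,\sigma)$ be the result of the first cut of $s\sigma$ in a fixed ordering. Define

$$\psi(\epsilon):=\epsilon,\qquad\psi(h\sigma):=\delta(\psi(h),\sigma).$$

By induction, $\psi(h)$ has the support of $h$, so $\psi$ is defined on all feasible histories. The construction uses neither $r$ nor $\gamma$. If $\Lambda$ is finite, Lemma 12 and induction give $h\approx\psi(h)$. Hence $Q^*(h)=Q^*(\psi(h))$. ∎

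**Proof of the upper bound in Theorem 7.** Construct $\mathcal S$ and $\delta$, finding cuts by trying all factorizations. Form an MDP on $\mathcal S$ in which action $a$ at $s$ produces percept $e$ with probability $\langle x_sM_{ae}\rangle/\langle x_s\rangle$ and leads to $\delta(s,ae)$. Compute its optimal action values $q$ by linear programming.

Next compute a basis of each space $W_s:=\operatorname{span}\{x_h:\psi(h)=s\}$. Begin by storing $b$ at $\epsilon$. Whenever $x$ is stored at $s$, $s\sigma$ is feasible, and $xM_\sigma$ lies outside the span stored at $\delta(s,\sigma)$, store it there. This stores at most $n|\mathcal S|$ vectors, each of the form $x_h$ with $|h|\le n|\mathcal S|$.

Accept if and only if, for all $s$ and $a$ and all basis vectors $x$ of $W_s$,

$$\langle x\rangle\,q(s)_a=\sum_{e:\ sae\text{ feasible}}\langle xM_{ae}\rangle\big(r(e)+\gamma\max q(\delta(s,ae))\big).\tag{5}$$

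If the test accepts, linearity shows that $q\circ\psi$ is a bounded solution of (1). Thus $Q^*=q\circ\psi$.

Conversely, suppose a QDP map exists. Then $Q^*(sae)=Q^*(\delta(s,ae))$, so the restriction of $Q^*$ to $\mathcal S$ solves the Bellman equation of the MDP and equals $q$. Hence $Q^*=q\circ\psi$, and (5) follows from (1).

The running time is polynomial in $m^L$ and the input length. ∎

## 7 Lower Bound Constructions

Both lower bounds use one environment. The agent types exponentially long strings and may be audited at any step. If it breaks a rule, it becomes optimal to concede at the audit. This removes all dependence of $Q^*$ on the infinitely many beliefs that rule-breaking can produce.

**The audit process.** Fix $k\ge1$, put $W:=2^k-1$, and let $\Gamma:=\{0,\dots,\kappa-1\}$ with $\kappa\ge2$. The actions are a separator $\#$ and the triples $(i,y,z)\in\{1,\dots,k\}\times\Gamma^2$. Separators divide the play into *rounds*. The digits typed in a round form its *$y$-track* and its *$z$-track*. Every play step also produces a public fair bit $d$.

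A *checker* is a deterministic finite automaton that reads the pairs $(a,d)$ and has an absorbing rejecting state. There are $K$ checkers, and they share this state. At the start, one checker is chosen uniformly and secretly. Only its state is stored, so the sizes of the checkers add.

We always include $k$ *counter checkers*. Checker $j$ holds a bit, initially zero, and regards $\#$ as having index $i=k+1$.

- If $j<i$, it requires its bit to be one and clears it.
- If $j=i$, it requires its bit to be zero and sets it.
- If $j>i$, it does nothing.

A checker rejects when a requirement fails. Together these checkers implement a binary counter. The only index that all of them accept is the position of the lowest zero bit, or $k+1$ if there is none. As long as none rejects, each completed round therefore consists of exactly $W$ triples followed by $\#$.

The hidden state also contains bits $Y,Z,P$, initially zero. *Writing* a digit $v$ to a bit means keeping the bit with probability $1/\kappa$, setting it to one with probability $v/\kappa$, and setting it to zero otherwise. This changes its mean from $p$ to $(p+v)/\kappa$. Starting from zero, distinct strings of $W$ digits thus produce distinct means.

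Action $(i,y,z)$ writes $y$ to $Y$ and $z$ to $Z$. Action $\#$ copies $Z$ to $P$ and clears $Y$ and $Z$. Three further bits $Y',Z',P'$ follow the same rules with independent randomness.

A play step with action $a$ has reward zero and proceeds as follows.

1. The bit $d$ is drawn, and the chosen checker reads $(a,d)$.
2. A sign $o\in\{-1,1\}$ is drawn. Its mean is $-(Y-P)(Y'-P')$ if $a=\#$, and zero otherwise.
3. The six hidden bits are updated.
4. With probability $1/2$, the agent sees $d$ and play continues. Otherwise it sees $(d,o)$ and is *audited*.

After an audit the agent takes one more action. Action $\#$ pays $o-2KJ$, where $J\in\{0,1\}$ indicates that the chosen checker has rejected. Every other action *concedes* and pays $-1$. The process then enters an absorbing state with reward zero.

Call a deterministic play policy *perfect* if two conditions hold for every infinite sequence of public bits. No checker ever rejects, and each round's $y$-track equals the preceding round's $z$-track. For the first round, the required $y$-track is $0^W$.

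**Lemma 14** *The audit process has a QDP map. Moreover, $V^*(\epsilon)\le0$, with equality if and only if a perfect policy exists.*

**Proof.** The number $N$ of checkers that reject the play so far is a function of the history. The percepts up to and including the audit carry no information about which checker was chosen. Just after an audit, the action values are therefore $o-2N$ for $\#$ and $-1$ for conceding. The optimal value is $o$ if $N=0$, and $-1$ otherwise.

Before an audit, the percepts also carry no information about the six hidden bits. The primed and unprimed triples remain independent and identically distributed. The sign drawn at a separator thus has mean $-(p_Y-p_P)^2$, where $p_Y$ and $p_P$ are the means of $Y$ and $P$.

Given the actions and public bits through step $t$, an audit at that step has expected optimal payoff

$$c_t=\begin{cases}-1&\text{if some checker has rejected,}\\-(p_Y-p_P)^2&\text{if none has and the action is }\#,\\0&\text{otherwise.}\end{cases}$$

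Counting steps from any unaudited history $h$, we obtain

$$V^*(h)=\max_\pi\ \mathbb E^\pi\sum_{t\ge1}(\gamma/2)^tc_t,\tag{6}$$

where the expectation is over infinite unaudited play. A deterministic policy attains the maximum. Every $c_t$ is nonpositive, and every finite bit sequence has positive probability. This proves the second claim.

For the first claim, we check that each kind of history contributes finitely many vectors to $\Lambda$.

- In the absorbing state, $Q^*=0$.
- Just after an audit, $Q^*$ is determined by $(o,N)$.
- During play with $N>0$, every action has value $-\gamma/(2-\gamma)$.
- During play with $N=0$, the belief is determined by the checker states and the digits of the current and preceding rounds. Each round has at most $W$ triples, so there are finitely many such beliefs. ∎

**Proof of Theorem 6.** Take $\kappa=2$. Add one checker which requires each typed $z$ to equal the public bit of the preceding step, or zero at the first step. The checkers have $2k+3$ states in total. With the six bits, the four audit states $(o,J)$ and the absorbing state, there are $64(2k+3)+5$ hidden states. There are $4k+1$ actions and a bounded number of percepts.

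From the start of any round with $N=0$, the agent can obey the checkers and copy the preceding $z$-track forever. The optimal value there is zero.

*(a)* Lemma 14 gives a QDP map. Under a finite Markov map, the expected second reward of the action sequence $\#,\#$ would take finitely many values. From an unaudited history containing no separator, this expectation is $-p_Y^2/2-\mathbb EN$, where $N$ is counted after the first separator. The term $\mathbb EN$ takes finitely many values. The mean $p_Y$ takes infinitely many, because such histories can have any length and any $y$-track. So no finite Markov map exists.

*(b)* Consider the histories of $W$ triples that no checker rejects. Their $y$-tracks are arbitrary, and

$$Q^*(h)_\#=-\gamma p_Y^2/2.$$

This takes $2^W$ distinct values.

*(c)* An optimal controller must play perfectly. Its second $z$-track copies public bits, so it ranges over all of $\{0,1\}^W$. Suppose two plays with different second $z$-tracks reach the same controller state at the start of the third round. Continue both with the same public bits. The controller types the same $y$-track in both, so it is not perfect. Hence it has at least $2^W$ states. ∎

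**Proof of the lower bound in Theorem 7.** Alternating exponential space equals 2-EXPTIME [Chandra *et al.*, 1981]. Fix a language in this class and an alternating Turing machine for it. We may assume that every branch halts and that every nonhalting configuration has two successors. We encode configurations as words in $\Gamma^W$, with $k$ polynomial in the input length.

Add two checkers to the counter. The first requires the first $z$-track to be the initial configuration. It reads the encoded input followed by blanks, so it has linear size.

The second checks every later round. Let $d$ be the public bit drawn at the preceding separator. The requirement depends on the configuration on the $y$-track.

- If it is existential, the $z$-track must be one of its successors.
- If it is universal, the $z$-track must be successor number $d$.
- If it is accepting, the tracks must be equal.
- Otherwise, the round is not allowed.

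A machine step changes only the neighborhood of the head, and the tracks are read in parallel. An automaton depending only on the machine can therefore check this requirement, rejecting at the separator if it fails.

A perfect policy follows the machine's computation and avoids rejecting configurations for every sequence of universal choices. Such a policy exists exactly when the machine accepts. By Lemma 14, the value $v\le0$ of the audit process is zero exactly in that case.

Finally, add two hidden states $\ell_1,\ell_2$ and start in $\ell_1$. Both give reward zero. Action $\#$ gives a blank percept, moves $\ell_1$ to $\ell_2$ with probability $1/2$, and otherwise leaves the state unchanged. Every other action starts the audit process from $\ell_1$ and enters the absorbing state from $\ell_2$, with a percept that reveals which occurred.

After $j$ initial separators, action $\#$ has value zero and every other action has value $\gamma2^{-j}v$. All other histories contribute finitely many vectors, by Lemma 14. Thus $\Lambda$ is finite if and only if $v=0$. The construction takes polynomial time and does not depend on $\gamma$. ∎

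**Recurrent versions.** The table-size and complexity lower bounds do not rely on the absorbing state. After each step, redraw the hidden state from $b$ with probability $1/2$ and announce this in the percept. By substitution in (1), the new optimal action values at discount $\gamma$ are the old ones at discount $\gamma/2$ plus a constant. Both bounds therefore persist. When $\Lambda$ is finite, uniformly random actions then visit every state-action pair of the smallest QDP map infinitely often, almost surely.

**Proof of Proposition 8.** Given a rational probabilistic automaton with acceptance function $f$ and a rational $\theta\in(0,1)$, it is undecidable whether some word $w$ has $f(w)>\theta$ [Paz, 1971; Gimbert and Oualhadj, 2010].

Hide the automaton's state, and let each letter be an action with reward $-1$. One further action, also with reward $-1$, moves with probability $1/2$ to a hidden neutral state that the letters leave fixed. These actions reveal nothing. Action *quit* pays zero. Action *bet* pays $1-\theta$ in accepting states, zero in the neutral state, and $-\theta$ elsewhere. Quitting and betting lead to an absorbing state with reward zero.

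An action with reward $-1$ has value at most $-1+\gamma<0$. After the letters $w$ and $j$ uses of the further action, we thus have

$$V^*=2^{-j}\max\{0,f(w)-\theta\}.$$

If no word exceeds $\theta$, then $V^*=0$ and quitting is optimal everywhere, so one state suffices. Otherwise $V^*$ takes infinitely many values. ∎

## 8 Conclusion

For finite discounted POMDPs, arbitrary history maps achieve exact state-uniformity only when one explicit finite automaton does. The smallest exact table can be doubly exponential, and deciding whether one exists is 2-EXPTIME-complete for rational data. Such a table can exist even when no finite Markov map does.

The size bounds do not match in the inner exponent, which is linear in $n$ in the lower bound and cubic in the upper bound. Closing this gap remains open. Our lower bounds also rely on very small value differences, and they make no claim about maps with a fixed positive error.

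## References

[Bell and Smertnig, 2023] J. P. Bell and D. Smertnig. Computing the linear hull: Deciding Deterministic? and Unambiguous? for weighted automata over fields. *LICS*, 2023.

[Bumpus *et al.*, 2020] G. Bumpus, C. Haase, S. Kiefer, P.-I. Stoienescu, and J. Tanner. On the size of finite rational matrix semigroups. *ICALP*, 2020.

[Chandra *et al.*, 1981] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1), 1981.

[Derksen *et al.*, 2005] H. Derksen, E. Jeandel, and P. Koiran. Quantum automata and algebraic groups. *Journal of Symbolic Computation*, 39, 2005.

[Dong *et al.*, 2021] S. Dong, B. Van Roy, and Z. Zhou. Simple agent, complex environment: Efficient reinforcement learning with agent states. arXiv:2102.05261, 2021.

[Eberhard *et al.*, 2026] O. Eberhard, C. Vernade, and M. Muehlebach. Commit to the bit: Reactive reinforcement learning done right. *ICML*, 2026. arXiv:2605.28276.

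[Gimbert and Oualhadj, 2010] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: Decidable and undecidable problems. *ICALP*, 2010.

[Hrushovski *et al.*, 2018] E. Hrushovski, J. Ouaknine, A. Pouly, and J. Worrell. Polynomial invariants for affine programs. *LICS*, 2018.

[Hutter, 2016] M. Hutter. Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 650, 2016.

[Jacob, 1977] G. Jacob. Un algorithme calculant le cardinal, fini ou infini, des demi-groupes de matrices. *Theoretical Computer Science*, 5, 1977.

[Kara and Yüksel, 2023] A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123, 2023.

[Li *et al.*, 2006] L. Li, T. J. Walsh, and M. L. Littman. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.

[Madani *et al.*, 2003] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

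[Majeed, 2021] S. J. Majeed. *Abstractions of General Reinforcement Learning*. PhD thesis, Australian National University, 2021. arXiv:2112.13404.

[Majeed and Hutter, 2018] S. J. Majeed and M. Hutter. On Q-learning convergence for non-Markov decision processes. *IJCAI*, 2018.

[Majeed and Hutter, 2021] S. J. Majeed and M. Hutter. Exact reduction of huge action spaces in general reinforcement learning. *AAAI*, 2021. arXiv:2012.10200.

[Mandel and Simon, 1977] A. Mandel and I. Simon. On finite semigroups of matrices. *Theoretical Computer Science*, 5, 1977.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

[Paz, 1971] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[Rabin, 1963] M. O. Rabin. Probabilistic automata. *Information and Control*, 6(3), 1963.

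[Reutenauer, 1980] C. Reutenauer. An Ogden-like iteration lemma for rational power series. *Acta Informatica*, 13, 1980.

[Ronca *et al.*, 2022] A. Ronca, G. Paludo Licks, and G. De Giacomo. Markov abstractions for PAC reinforcement learning in non-Markov decision processes. *IJCAI*, 2022. arXiv:2205.01053.
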